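# AN ELEMENTARY PROOF OF THE STRONG CONSISTENCY OF CONDITIONAL DENSITY AND MODE ESTIMATORS UNDER DOUBLE CENSORING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Benchoulak, Boukeloua and Messaci stated that, for a doubly censored response, a kernel conditional density estimator, its first two derivatives and its mode are uniformly strongly consistent. We give a short proof under their hypotheses, with weights computed from Turnbull's estimator, understood as the self-consistent distribution that maximizes the likelihood. For the density and the mode, any self-consistent distribution may be used. The proof rests on one exponential inequality and a sign argument. It uses no limit theorem for Turnbull's estimator, and it also yields rates.

## 1. INTRODUCTION

Consider a pair $(X,Y)$ with density $f$, where $Y\ge0$, and two censoring variables $0\le L\le R$. The data are $n$ independent copies of $(X,Z,\delta)$, where $Z=\max(\min(Y,R),L)$ and $\delta$ equals $1$, $2$ or $3$ according as $L\le Y\le R$, $Y>R$ or $Y<L$. Write $S_Y,S_R,S_L$ for the survival functions and $f_X$ for the density of $X$, and put
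$$F=1-S_Y,\qquad G=S_R-S_L,\qquad f^{(p)}(y|x)=\partial_y^pf(x,y)/f_X(x).$$
A distribution and its distribution function are denoted by the same letter.

The $i$th observation locates $Y_i$ in the set $I_i=\{Z_i\}$, $]Z_i,\infty[$ or $]-\infty,Z_i[$, for $\delta_i=1,2,3$ respectively. A distribution $F_n$ on $\mathbb R$ with all $F_n(I_i)>0$ is *self-consistent* if
$$F_n(B)=\frac1n\sum_{i=1}^n\frac{F_n(B\cap I_i)}{F_n(I_i)}\quad\text{for every Borel set }B.\tag{1}$$
The associated estimators of $S_R$, $S_L$ and $G$ are
$$S_R^{(n)}(t)=1-\frac1n\sum_{i=1}^n\frac{1_{\{\delta_i=2,\,Z_i\le t\}}}{F_n(I_i)},\qquad S_L^{(n)}(t)=\frac1n\sum_{i=1}^n\frac{1_{\{\delta_i=3,\,Z_i>t\}}}{F_n(I_i)},\qquad G_n=S_R^{(n)}-S_L^{(n)}.$$
Equation (1) may have several solutions (Mykland and Ren, 1996). By *Turnbull's estimator* we mean a solution that maximizes the likelihood $\prod_iF_n(I_i)$ over all distributions, as the estimator of (Turnbull, 1974) does.

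Given kernels $K,H$ and bandwidths $h_n,g_n>0$, the estimators of (Benchoulak et al.) are
$$f_n^{(p)}(y|x)=\frac{\dfrac1{nh_ng_n^{p+1}}\displaystyle\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big)H^{(p)}\Big(\frac{y-Z_i}{g_n}\Big)\frac{1_{\{\delta_i=1\}}}{|G_n(Z_i)|+1/n}}{\dfrac1{nh_n}\displaystyle\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big)},\qquad p=0,1,2.\tag{2}$$
They define $f_n^{(p)}$ as $\partial_y^pf_n^{(0)}$, and we have restored the resulting factor $g_n^{-p}$, which is missing from their display. On a compact set $S'\subset\,]0,\infty[$, let $\theta(x)$ be the maximizer of $f^{(0)}(\cdot|x)$, supposed unique, and let $\theta_n(x)$ be any maximizer of $f_n^{(0)}(\cdot|x)$.

The consistency of these estimators is stated in (Benchoulak et al.) without proof. The usual method, followed for right censoring in (Khardani et al., 2010), treats the estimator with known $G$ by a covering argument and then imports a limit theorem for $G_n$. Under double censoring the imported theorem is the hard part, since $G_n$ is implicit and the method needs $G_n-G=o(g_n^p)$. The consistency theorems of (Chang and Yang, 1987) and (Gu and Zhang, 1993) give no rate. The weak convergence theorems of (Chang, 1990) and (Gu and Zhang, 1993) invert an integral operator and impose further conditions on the censoring.

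We replace this theory by a direct argument. Equation (1) shows that three error terms have a small sum. We bound each of them on one side, and so all three are small. The inequality used for this purpose also handles the kernel sums.

## 2. HYPOTHESES AND RESULTS

The hypotheses are those of (Benchoulak et al.). The first three concern the censoring.

$H_1$: $S_Y,S_R,S_L$ are continuous on $[0,\infty[$, and $0<S_Y<1$ on $]0,\infty[$.

$H_2$: $G>0$ on $]0,\infty[$.

$H_3$: $(L,R)$ is independent of $(X,Y)$.

The others concern the smoothing.

$N_0$: $K$ is a compactly supported Lipschitz density.

$N_1$: $H$ is a compactly supported density of class $C^2$, and $H^{(2)}$ is Lipschitz.

$N_2$: $h_n$, $g_n$ and $\ln n/(nh_ng_n^5)$ tend to $0$.

$N_3$: $f_X$ is of class $C^1$ and is bounded away from $0$ on a compact set $S\subset\mathbb R$.

$N_4$: $f$ is of class $C^3$.

**Theorem 1** *Suppose that $H_1$–$H_3$ and $N_0$–$N_4$ hold and that $F_n$ is Turnbull's estimator. Then, for $p=0,1,2$,*
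$$\sup_{x\in S}\sup_{y\in S'}|f_n^{(p)}(y|x)-f^{(p)}(y|x)|=O\Big(h_n+g_n+\sqrt{\frac{\ln n}{nh_ng_n^{2p+1}}}\Big)\longrightarrow0\quad a.s.$$
*For $p=0$, the convergence to $0$ holds for every choice of self-consistent $F_n$.*

The result on the mode requires its uniqueness to be uniform in $x$: for every $\alpha>0$ there is $b>0$ such that every $\eta:S\to\mathbb R$ satisfies
$$\sup_{x\in S}|\theta(x)-\eta(x)|\ge\alpha\ \Longrightarrow\ \sup_{x\in S}|f^{(0)}(\theta(x)|x)-f^{(0)}(\eta(x)|x)|\ge b.\tag{3}$$

**Theorem 2** *Suppose that $H_1$–$H_3$, $N_0$–$N_4$ and (3) hold. Then, for every choice of self-consistent $F_n$,*
$$\sup_{x\in S}|\theta_n(x)-\theta(x)|\longrightarrow0\quad a.s.$$

## 3. PROOFS

Put $\lambda=\lambda_n=\sqrt{7\ln n/n}$. A *rectangle* is a product of two intervals of any type, and $\sigma$ denotes a sign $\pm1$. Bounds on random quantities hold almost surely for all large $n$.

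The first lemma is a Chernoff bound. Shifting the denominator, as it does for $\sigma=1$, is the "implicit exploration" device of the bandit literature (Neu, 2015).

**Lemma 1** *Let $(\xi_i,\Delta_i)$ be i.i.d. in $\mathbb R^2\times\{0,1\}$, where $\xi_i$ has law $\nu$ and $P(\Delta_i=1|\xi_i)=\pi(\xi_i)>0$ a.s. Let $\tau=\tau_n$ be positive constants tending to $0$, and let $E=\{\pi+\sigma\tau>0\}$. Almost surely, for all large $n$ and all rectangles $A$,*
$$\sigma\Big[\frac1n\sum_{i:\ \xi_i\in A\cap E}\frac{\Delta_i}{\pi(\xi_i)+\sigma\tau}-\nu(A\cap E)\Big]\le\frac{\lambda^2}{\tau}.$$

**Proof.** Denote the first term in the bracket by $M(A)$. The inequality $e^z\le1/(1-z)$, valid for $z<1$, gives $\exp\big(\frac{\sigma\tau}{\pi+\sigma\tau}\big)\le1+\frac{\sigma\tau}{\pi}$ on $E$. Hence
$$\mathbb E\,e^{n\sigma\tau M(A)}\le\big(1+\sigma\tau\nu(A\cap E)\big)^n\le e^{n\sigma\tau\nu(A\cap E)}.$$
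By Markov's inequality, the bound $\sigma[M(A)-\nu(A\cap E)]\le6\ln n/(n\tau)$ fails with probability at most $n^{-6}$.

Cut each axis at the marginal quantiles of $\nu$ of orders $k/n$, $0<k<n$, counting each cut point as a separate cell. By the Borel–Cantelli lemma, the bound eventually holds for all $O(n^4)$ rectangles made of cells. Any rectangle lies between two of these (the inner one possibly empty) whose $\nu$-measures differ by at most $4/n$. Since $M$ is monotone and eventually $4/n\le\ln n/(n\tau)$, the lemma follows. ∎

We use the lemma with $\Delta=\pi=1$, and in the *censored case*
$$\xi=(X,Y),\qquad\Delta=1_{\{\delta=1\}},\qquad\pi(x,y)=G(y),$$
which is allowed by $H_2$, $H_3$ and the continuity of $F$.

The second lemma controls the weights. The identities (4) and (5) in its proof are classical, and the proof can be viewed as a quantitative counterpart of the uniqueness arguments of (Chang and Yang, 1987) and (Gu and Zhang, 1993).

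**Lemma 2** *Assume $H_1$–$H_3$. Let $F_n$ be self-consistent and put $\rho_n=F(\{G\le\lambda,\ G_n<0\})$. For every compact $T\subset\,]0,\infty[$,*
$$\sup_T|G_n-G|=O(\lambda+\rho_n)\quad a.s.$$
*Moreover $\rho_n\to0$, and $\rho_n=0$ for Turnbull's estimator.*

**Proof.** *Step 1: consequences of self-consistency.* Let $\ell(t)=\frac1n\sum_i1_{I_i}(t)/F_n(I_i)$, so that (1) reads $dF_n=\ell\,dF_n$. The censored observations contribute $1-G_n^*$ to $\ell$, where $G_n^*(t)=S_R^{(n)}(t-)-S_L^{(n)}(t)$. Thus $G_n^*\,dF_n$ consists of a mass $1/n$ at each uncensored $Y_i$. We have $G_n^*\ge G_n$, with equality except at right-censored observations. Also, a.s. no $Y_i$ equals a $Z_j$ with $j\neq i$. Therefore
$$G_n(Y_i)\,F_n(\{Y_i\})=1/n\ \text{ if }\delta_i=1,\quad\text{and }F_n\text{ has no other mass on }\{G_n>0\}.\tag{4}$$

If $F_n$ maximizes the likelihood, differentiating towards the point mass at $t$ gives $\ell(t)\le1$. Then $G_n^*\ge0$, so $\rho_n=0$. In all cases $\rho_n\le P(G(Y)\le\lambda)\to0$.

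Write $\bar F_n=1-F_n$, and denote the errors by
$$D=F_n-F,\qquad U=S_R^{(n)}-S_R,\qquad V=S_L^{(n)}-S_L.$$
Lemma 1, with $\xi=(Z,\delta)$, $\Delta=\pi=1$ and $\tau=\lambda$, shows that the empirical and true laws of $(Z,\delta)$ differ by at most $2\lambda$ on rectangles. Taking $B=\,]t,\infty[$ in (1) shows that the empirical survival function of $Z$ is $\bar F_nS_R^{(n)}+F_nS_L^{(n)}$. The true one is $S_YS_R+FS_L$. Subtracting, we get
$$|\bar F_nU+F_nV-GD|\le2\lambda.\tag{5}$$

*Step 2: a one-sided bound.* Put $r=7\lambda+\rho_n$. We claim that, for all real $t$ and both signs,
$$\sigma D(t)\le0\ \Longrightarrow\ \sigma F_n(t)V(t)\ge-r.\tag{6}$$
Suppose that $\sigma D(t)\le0$. We may assume $F_n(t)>0$. Since $V$ is right-continuous and vanishes at $+\infty$, there is a first point $b\ge t$ with $\sigma V(b)\ge-3\lambda$. On $[t,b[$ we have $\sigma V<-3\lambda$, so substituting $U=G_n-G+V$ in (5) gives
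$$\sigma\bar F_n(G_n-G)-\sigma GD=\sigma(\bar F_nG_n-S_YG)>\lambda\quad\text{on }[t,b[.\tag{7}$$
We deduce that
$$\sigma D\le2\lambda+\rho_n\quad\text{on }[t,b[.\tag{8}$$

Indeed, let $s\in[t,b[$ satisfy $\sigma D(s)>0$, and let $a=\sup\{u\in[t,s]:\sigma D(u)\le0\}$. If $\sigma D(a)>0$, then $\sigma D(a-)\le0$. Since $D$ only jumps upwards, this forces $\sigma=1$. Then $G_n(a)>\lambda$ by (7), and by (4) the jump is at most $1/(n\lambda)\le\lambda$. So $\sigma D(a)\le\lambda$ in every case.

On $J=\,]a,s]$ we have $\sigma D>0$, hence $\sigma(G_n-G)>\lambda$ by (7). Apply (4) and the censored case of Lemma 1, with $\tau=\lambda$ and $A=\mathbb R\times J$.

- If $\sigma=1$, then $G_n>G+\lambda$ on $J$, so $F_n(J)\le F(J)+\lambda$.
- If $\sigma=-1$, then $G_n<G-\lambda$ on $J$, so $F_n(J)\ge F(J\cap\{G>\lambda\})-\lambda$. This is at least $F(J)-\rho_n-\lambda$, because $G_n<0$ on $J\cap\{G\le\lambda\}$.

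As $D(s)=D(a)+F_n(J)-F(J)$, this proves (8).

Now let $P_L$ be the law of $L$, let $Q(B)=P(Z\in B,\delta=3)=\int_BF\,dP_L$, and let $Q_n$ be the empirical version of $Q$. With $w(u)=F_n(t)/F_n(u-)$, the definition of $S_L^{(n)}$ gives
$$F_n(t)V(t)=F_n(t)V(b)+\int_{]t,b]}w\,d(Q_n-Q)-\int_{]t,b]}w(u)D(u-)\,dP_L(u).$$
On $]t,b]$ the function $w$ is nonincreasing with values in $[0,1]$, so $w=\int_0^11_{\{w>z\}}dz$ is an average of indicators of intervals. The first integral is therefore at most $2\lambda$ in absolute value. Multiplying by $\sigma$ and using (8), we obtain
$$\sigma F_n(t)V(t)\ge-3\lambda-2\lambda-(2\lambda+\rho_n)=-r,$$
which is (6).

*Step 3: reflection.* The proof of (6) used only $L\le R$, $H_3$, the continuity of $F$, and $G(Y)>0$ a.s. It therefore applies to $(-Y,-R,-L)$ and the reflected $F_n$. Outside a countable set, reflection replaces $(F_n,D,V)$ by $(\bar F_n,-D,-U)$ and preserves $G$ and $G_n$, so $\rho_n$ is unchanged. For $t$ outside this set, (6) with the sign $-\sigma$ becomes
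$$\sigma D(t)\le0\ \Longrightarrow\ \sigma\bar F_n(t)U(t)\ge-r.$$

Choose $\sigma$ with $\sigma D(t)\le0$. At $t$, the three numbers $\sigma\bar F_nU$, $\sigma F_nV$ and $G|D|$ are each at least $-r$, and by (5) their sum is at most $2\lambda\le r$. Hence
$$\bar F_n|U|\le3r,\qquad F_n|V|\le3r,\qquad G|D|\le3r.$$
By right-continuity these bounds hold everywhere. On $T$, the functions $G$, $F$ and $S_Y$ are bounded away from $0$. Since $r\to0$, the third bound shows that $F_n$ and $\bar F_n$ eventually are too. The first two then give $G_n-G=U-V=O(r)$ uniformly on $T$. ∎

We pass from rectangles to kernels by integration by parts, as in (Nadaraya, 1965), in the local form of (Stute, 1984).

**Proof of Theorem 1.** Let $F_n$ be self-consistent. Write $h=h_n$ and $g=g_n$, and put
$$\tau=\lambda/\sqrt{hg},\qquad\varepsilon=\tau+\rho_n.$$
Then $\lambda^2/\tau=\tau hg$, and $\tau=o(g^2)$ by $N_2$. All bounds below are uniform in $(x,y)\in S\times S'$.

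Let $[-c,c]$ contain the supports of $K$ and $H$, and let $T\subset\,]0,\infty[$ be a compact neighbourhood of $S'$. For large $n$, the window $W=[x-ch,x+ch]\times[y-cg,y+cg]$ lies in $\mathbb R\times T$. The law $\nu$ of $(X,Y)$ satisfies $\nu(W)=O(hg)$.

Let $\nu_n$ put mass $n^{-1}(|G_n(Y_i)|+1/n)^{-1}$ at each uncensored point $(X_i,Y_i)$. On $T$ we eventually have $G>\tau$, and Lemma 2 gives
$$\frac1{|G_n|+1/n}=\frac{1+O(\varepsilon)}{G+\sigma\tau}.$$
The censored case of Lemma 1, used with both signs, therefore yields
$$|\nu_n(A)-\nu(A)|=O(\varepsilon hg)\quad\text{uniformly over rectangles }A\subset W.\tag{9}$$

Since $K$ and $H^{(p)}$ are Lipschitz and vanish outside $[-c,c]$,
$$K\Big(\frac{x-u}h\Big)H^{(p)}\Big(\frac{y-v}g\Big)=\iint K'(\alpha)H^{(p+1)}(\beta)\,1_{A_{\alpha\beta}}(u,v)\,d\alpha\,d\beta,$$
where $A_{\alpha\beta}=\{(u,v)\in W:u\le x-\alpha h,\ v\le y-\beta g\}$. The numerator of (2) is the $\nu_n$-integral of this function, divided by $hg^{p+1}$. By (9) and Fubini's theorem, replacing $\nu_n$ by $\nu$ changes it by $O(\varepsilon g^{-p})$. After this replacement, $p$ integrations by parts and $N_4$ turn it into
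$$\iint K(\alpha)H(\beta)\,\partial_y^pf(x-\alpha h,y-\beta g)\,d\alpha\,d\beta=\partial_y^pf(x,y)+O(h+g).$$

For the denominator, apply Lemma 1 with $\xi=(X,Y)$, $\Delta=\pi=1$ and the same $\tau$. The empirical and true laws of $X$ then differ by $O(\tau h)$ on subintervals of $[x-ch,x+ch]$. The same computation in one variable shows that the denominator of (2) is $f_X(x)+O(\tau+h)$. Since $\inf_Sf_X>0$,
$$\sup_{x\in S}\sup_{y\in S'}|f_n^{(p)}(y|x)-f^{(p)}(y|x)|=O\big(h+g+\tau g^{-p}+\rho_ng^{-p}\big)\quad a.s.\tag{10}$$
Here $\tau g^{-p}=\sqrt{7\ln n/(nhg^{2p+1})}\to0$ for $p\le2$. By Lemma 2, the last term vanishes for Turnbull's estimator, and for $p=0$ it always tends to $0$. ∎

**Proof of Theorem 2.** The argument is the classical one of (Parzen, 1962). Since $\theta(x)$ and $\theta_n(x)$ are maximizers over $S'$,
$$0\le f^{(0)}(\theta(x)|x)-f^{(0)}(\theta_n(x)|x)\le2\sup_{y\in S'}|f_n^{(0)}(y|x)-f^{(0)}(y|x)|.$$
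By Theorem 1, the right-hand side tends to $0$ a.s., uniformly on $S$. It remains to apply (3) with $\eta=\theta_n$. ∎

**Remark.** The bound (10) holds for every solution of (1). It gives the consistency of the $p$th derivative whenever $\rho_n=o(g_n^p)$, for instance if $S_L^{(n)}\le S_R^{(n)}$ or if $P(G(Y)\le\lambda_n)=o(g_n^p)$. For solutions that do not maximize the likelihood, we claim the consistency of the derivatives only under this condition on $\rho_n$.

## 4. REFERENCES

Benchoulak, H., Boukeloua, M. and Messaci, F. Strong consistency of a conditional mode estimator in the presence of doubly censored data.

Chang, M. N. (1990). Weak convergence of a self-consistent estimator of the survival function with doubly censored data. *The Annals of Statistics.* 18(1):391–404.

Chang, M. N. and Yang, G. L. (1987). Strong consistency of a nonparametric estimator of the survival function with doubly censored data. *The Annals of Statistics.* 15(4):1536–1547.

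Gu, M. G. and Zhang, C.-H. (1993). Asymptotic properties of self-consistent estimators based on doubly censored data. *The Annals of Statistics.* 21(2):611–624.

Khardani, S., Lemdani, M. and Ould Saïd, E. (2010). Some asymptotic properties for a smooth kernel estimator of the conditional mode under random censorship. *Journal of the Korean Statistical Society.* 39:455–469.

Mykland, P. A. and Ren, J.-J. (1996). Algorithms for computing self-consistent and maximum likelihood estimators with doubly censored data. *The Annals of Statistics.* 24(4):1740–1764.

Nadaraya, E. A. (1965). On non-parametric estimates of density functions and regression curves. *Theory of Probability and its Applications.* 10:186–190.

Neu, G. (2015). Explore no more: improved high-probability regret bounds for non-stochastic bandits. *Advances in Neural Information Processing Systems.* 28.

Parzen, E. (1962). On estimation of a probability density function and mode. *The Annals of Mathematical Statistics.* 33:1065–1076.

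Stute, W. (1984). The oscillation behavior of empirical processes: the multivariate case. *The Annals of Probability.* 12:361–379.

Turnbull, B. W. (1974). Nonparametric estimation of a survivorship function with doubly censored data. *Journal of the American Statistical Association.* 69:169–173.
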